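# A Short Proof and a Correction of the Globality Certificate Theorem for Kreiss Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mitchell's interpolation-based globality certificates rest on a theorem listing seven properties of a function $g_\gamma(\theta)$ and its zero set. We give a short proof based on two observations. The function is the least squared argument of the nonzero roots of one real polynomial, and its zero set lies between the strict and nonstrict sublevel sets of one continuous function that does not depend on $\gamma$. Four of the seven properties hold as stated. The other three are false in general, and we prove them in exactly the cases where they hold. Continuity and the differentiability criterion can fail only where $\gamma\cos\theta=1$, and the measure of the zero set determines the order of two levels unless both measures are $0$ or both are $\pi$. The same argument gives corrected companion theorems for the distance to uncontrollability and for discrete-time Kreiss constants, where the regularity statements need further restrictions.

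**Notation:** $\|\cdot\|$ is the spectral norm, $\sigma_j(\cdot)$ are the singular values, and $\sigma_{\min}(\cdot)$ is the smallest one. We write $\Lambda(A)$ for the spectrum of $A$, $\alpha(A)$ and $\rho(A)$ for its spectral abscissa and radius, and $\Lambda(M,N)$ for the finite eigenvalues of $M-\lambda N$. Lebesgue measure is $\mu$, the interior of a subset of $\mathbb R$ is denoted by $\operatorname{int}$, and $\operatorname{Arg}$ takes values in $(-\pi,\pi]$. A minimum of squared arguments over the empty set is taken to be $\pi^2$.

## 1 Introduction

We first recall the quantities that the certificates are used to compute, and then describe what is proved here.

### 1.1 The distance to uncontrollability

For $A\in\mathbb C^{n\times n}$ and $B\in\mathbb C^{n\times m}$, the distance from $\dot x=Ax+Bu$ to an uncontrollable system is [Eis84]

$$\tau(A,B)=\min_{z\in\mathbb C}\sigma_{\min}\big([\,A-zI\ \ B\,]\big).$$

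Gu [Gu00] estimated it with a test for pairs of level-set points, and Burke, Lewis, and Overton [BLO04] used that test to compute it to any accuracy. Each test involves an eigenvalue problem of order $2n^2$.

### 1.2 The Kreiss constant of a matrix

The Kreiss constant $\mathcal K(A)$ controls the transient growth of $e^{tA}$ or $A^k$ [TE05]. In continuous and discrete time, respectively,

$$\mathcal K(A)^{-1}=\inf_{\operatorname{Re}z>0}\frac{\sigma_{\min}(zI-A)}{\operatorname{Re}z},\qquad \mathcal K(A)^{-1}=\inf_{|z|>1}\frac{\sigma_{\min}(zI-A)}{|z|-1}.$$

Mitchell [Mit20] computed both with tests for pairs of level-set points. Apkarian and Noll [AN20] treated the first as a worst-case $H_\infty$ norm.

### 1.3 Motivation and contribution

In [Mit21], Mitchell replaced these large tests by a sweep of rays from the origin, each ray requiring only an eigenvalue problem of order $2n$. The main result behind this method is [Mit21, Theorem 2.7], and Theorems 3.5 and 4.6 of that paper are its companions.

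That result cannot be proved exactly as stated. Its parts iii and iv, and the "if" direction of part vi, have counterexamples (§5.1). Theorem 2.2 below keeps parts i, ii, v, and vii and the "only if" direction of vi unchanged. It proves iii and iv whenever $\gamma\cos\theta\ne1$, which covers every angle when $\gamma<1$, and it gives the exact range of the "if" direction. Theorem 5.3 then decides iii and iv at the remaining angles, of which there are at most two. Thus every true instance of the original statement is proved here.

The proof in [Mit21] first relates the pencil to singular values by manipulating singular vectors, and separately excludes zero eigenvalues. It then treats v, vi, and vii by three arguments about planar level sets. These use a disk around a global minimizer (which need not exist), crossings of level curves by rays, and a limit at infinity. Here one determinant identity replaces the preliminary results, and one pair of inclusions, (2.7), replaces the three arguments. No minimizer or planar geometry is needed.

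Several ingredients are known. The passage from singular values to Hamiltonian eigenvalues goes back to Byers [Bye88]. The block determinant formula is used at the eigenvalue zero in [Mit21], and our treatment of i–iv follows the root-continuity idea given there. The closest later work we know is [Mit23, Theorems 4.2 and 4.7], which treats a related function for pseudospectra; Lemma 2.1(c) is the analogue of the first of those theorems. The substitution (2.3) is from [AN20, Theorem 1], and our function $\varphi$ is the reciprocal of the inner maximum there. Our contribution is the reduction to (2.5) and (2.7), together with the corrections that this reduction exposes.

The main proof is in §2. The companion theorems follow in §3 and §4, the counterexamples and exceptional angles in §5, and final comments in §6.

## 2 A short proof for continuous-time Kreiss constants

Let $A\in\mathbb C^{n\times n}$ be nonsingular, $\gamma\ge0$, and $\theta\in\mathcal D:=(-\frac\pi2,\frac\pi2)$. The objects studied in [Mit21] are

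$$M=\begin{bmatrix}A&0\\0&-A^*\end{bmatrix},\qquad N_\theta=\begin{bmatrix}-\mathbf ie^{\mathbf i\theta}I&\mathbf i\gamma\cos\theta\, I\\-\mathbf i\gamma\cos\theta\, I&\mathbf ie^{-\mathbf i\theta}I\end{bmatrix},\tag{2.1}$$

$$\begin{aligned}g_\gamma(\theta)&=\min\{\operatorname{Arg}(-\mathbf i\lambda)^2:\lambda\in\Lambda(M,N_\theta),\ \operatorname{Re}\lambda\le0\},\\ \mathcal G(\gamma)&=\operatorname{int}\{\theta\in\mathcal D:g_\gamma(\theta)=0\}.\end{aligned}\tag{2.2}$$

### 2.1 A polynomial form of the radial test

For $z=re^{\mathbf i\theta}$ with $r>0$, we have

$$\frac{zI-A}{\operatorname{Re}z}=\zeta_\theta I-sA,\qquad\text{where }\ \zeta_\theta=1+\mathbf i\tan\theta,\quad s=\frac1{r\cos\theta}.\tag{2.3}$$

For $s\in\mathbb C$, define

$$Q_\theta(s)=(\zeta_\theta I-sA)(\bar\zeta_\theta I-sA^*)-\gamma^2I,\qquad p_\theta(s)=\det Q_\theta(s).$$

We will use the formula

$$\det\begin{bmatrix}X&Y\\cI&Z\end{bmatrix}=\det(XZ-cY)\tag{2.4}$$

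for square blocks. It is the Schur complement formula when $Z$ is invertible, and it extends to all $Z$ by continuity.

**Lemma 2.1.** *Let $A$ be nonsingular, $\gamma\ge0$, and $\theta\in\mathcal D$.*

(a) *The polynomial $p_\theta$ is real, has degree $2n$, and satisfies $p_\theta(0)=(\sec^2\theta-\gamma^2)^n$.*

(b) *The map $s\mapsto\lambda=\mathbf i/(s\cos\theta)$ takes the nonzero roots of $p_\theta$ onto $\Lambda(M,N_\theta)$, preserving multiplicities, and*

$$g_\gamma(\theta)=\min\{\operatorname{Arg}(s)^2:p_\theta(s)=0,\ s\ne0\}.\tag{2.5}$$

(c) *$g_\gamma(\theta)=0$ if and only if $\sigma_{\min}(\zeta_\theta I-sA)\le\gamma$ for some $s>0$.*

*Proof.* For real $s$ we have $p_\theta(s)=\prod_j\big(\sigma_j(\zeta_\theta I-sA)^2-\gamma^2\big)$, and the leading coefficient is $|\det A|^2$. This gives (a). By (2.4),

$$s^{2n}\det(\lambda N_\theta-M)=\det\begin{bmatrix}\zeta_\theta I-sA&-\gamma I\\ \gamma I&-(\bar\zeta_\theta I-sA^*)\end{bmatrix}=(-1)^np_\theta(s).$$

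As $M$ is nonsingular, this accounts for every eigenvalue. Also $\operatorname{Arg}(-\mathbf i\lambda)^2=\operatorname{Arg}(s)^2$, and the condition $\operatorname{Re}\lambda\le0$ merely selects one root from each conjugate pair. This gives (b).

By (2.5), $g_\gamma(\theta)=0$ exactly when $\gamma$ is a singular value of $\zeta_\theta I-sA$ for some $s>0$. Since $\sigma_{\min}(\zeta_\theta I-sA)\to\infty$ as $s\to\infty$, the intermediate value theorem gives (c). ∎

### 2.2 The certificate theorem

**Theorem 2.2.** *Let $A\in\mathbb C^{n\times n}$ be nonsingular. For every $\gamma\ge0$ and $\theta\in\mathcal D$:*

- (i) *$g_\gamma(\theta)\ge0$;*
- (ii) *$g_\gamma(\theta)=0$ if and only if $\mathbf ir\in\Lambda(M,N_\theta)$ for some $r>0$;*
- (iii) *$g_\gamma$ is continuous at $\theta$ if $\gamma\cos\theta\ne1$;*
- (iv) *$g_\gamma$ is differentiable at $\theta$ if $\gamma\cos\theta\ne1$ and the eigenvalue attaining the minimum in (2.2) is unique and simple.*

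*The sets $\mathcal G(\gamma)$ satisfy:*

- (v) *$\mu(\mathcal G(\gamma))>0$ if $\gamma>\mathcal K(A)^{-1}$;*
- (vi) *$\gamma_1\le\gamma_2$ implies $\mu(\mathcal G(\gamma_1))\le\mu(\mathcal G(\gamma_2))$, and the converse holds unless both measures are $0$ or both are $\pi$;*
- (vii) *$\mu(\mathcal G(\gamma))\to\pi$ as $\gamma\to\infty$.*

*Proof. Step 1: the function.* Parts (i) and (ii) follow from (2.2). If $\gamma\cos\theta\ne1$, then near $\theta$ the $2n$ roots of $p_\theta$ are nonzero and vary continuously. Since $\operatorname{Arg}^2$ is continuous on $\mathbb C\setminus\{0\}$, formula (2.5) gives (iii).

In (iv), the minimum in (2.5) is attained only by a simple root and its conjugate. By the implicit function theorem, this root continues to a smooth root $s(\cdot)$, and $g_\gamma=\operatorname{Arg}(s(\cdot))^2$ near $\theta$. This is smooth if $s(\theta)$ is not real. It is locally constant if $s(\theta)$ is real, because a simple real root of a real polynomial stays real.

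*Step 2: the sets.* Let

$$\varphi(\theta)=\inf_{s>0}\sigma_{\min}(\zeta_\theta I-sA).\tag{2.6}$$

As an infimum of nonnegative $1$-Lipschitz functions of $\tan\theta$, the function $\varphi$ is finite and continuous. By (2.3), $\inf\varphi=\mathcal K(A)^{-1}$. The set $\{\varphi<\gamma\}$ is open, so Lemma 2.1(c) gives

$$\{\varphi<\gamma\}\subseteq\mathcal G(\gamma)\subseteq\{\varphi\le\gamma\}.\tag{2.7}$$

The set on the left is nonempty when $\gamma>\inf\varphi$ and increases to $\mathcal D$ as $\gamma\to\infty$. This proves (v) and (vii). For $\gamma_1<\gamma_2$, (2.7) gives

$$\mu(\mathcal G(\gamma_2))-\mu(\mathcal G(\gamma_1))\ge\mu\{\gamma_1<\varphi<\gamma_2\}\ge0.$$

If the two measures agree, the open set $\{\gamma_1<\varphi<\gamma_2\}$ is empty. Since $\mathcal D$ is connected, either $\varphi\ge\gamma_2$ everywhere or $\varphi\le\gamma_1$ everywhere. By (2.7), the common measure is then $0$ or $\pi$, respectively. This proves (vi). ∎

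**Remark 2.3.** The hypothesis $\alpha(A)\le0$ of [Mit21] was not needed. Moreover, (v) can be made quantitative. Given $\mathcal K(A)^{-1}<\gamma_0<\gamma$, choose $s>0$ and a unit vector $x$ such that the monic quadratic $t\mapsto\|((1+\mathbf it)I-sA)x\|^2$ takes a value below $\gamma_0^2$. It is then below $\gamma^2$ on an interval of length at least $2(\gamma^2-\gamma_0^2)^{1/2}$. Using (2.7) and letting $\gamma_0\downarrow\mathcal K(A)^{-1}$, we obtain

$$\mu\{\tan\theta:\theta\in\mathcal G(\gamma)\}\ge2\sqrt{\gamma^2-\mathcal K(A)^{-2}}.$$

Equality holds for $A=-I$, where $\varphi(\theta)=\sec\theta$.

## 3 The proof for discrete-time Kreiss constants

In this section $\mathcal K(A)$ is the discrete-time constant and $\theta\in(-\pi,\pi]$. Following [Mit21], let $h(r,\theta)=\sigma_{\min}(re^{\mathbf i\theta}I-A)/(r-1)$ for $r>1$, and

$$S=\begin{bmatrix}A&-\gamma I\\ \gamma I&-A^*\end{bmatrix},\qquad T_\theta=\begin{bmatrix}-\mathbf ie^{\mathbf i\theta}I&\mathbf i\gamma I\\-\mathbf i\gamma I&\mathbf ie^{-\mathbf i\theta}I\end{bmatrix}.$$

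Define $h_\gamma$ and $\mathcal H(\gamma)$ as in (2.2), using the eigenvalues of $(S,T_\theta)$ outside the segment $[0,\mathbf i]$.

### 3.1 The polynomial

By (2.4), $\det(\mathbf irT_\theta-S)=(-1)^nq_\theta(r)$, where

$$q_\theta(r)=\det\big((re^{\mathbf i\theta}I-A)(re^{-\mathbf i\theta}I-A^*)-\gamma^2(r-1)^2I\big).$$

This polynomial is real, so

$$h_\gamma(\theta)=\min\{\operatorname{Arg}(r)^2:q_\theta(r)=0,\ r\notin[0,1]\}.$$

### 3.2 The certificate theorem

**Theorem 3.1.** *Let $\rho(A)\le1$, and consider levels $\gamma\ge0$ with $\gamma^2\notin\Lambda(AA^*)$.*

(a) *$h_\gamma(\theta)\ge0$, with equality if and only if $\mathbf ir\in\Lambda(S,T_\theta)$ for some $r>1$.*

(b) *Suppose that $\gamma\ne1$, $e^{\mathbf i\theta}\notin\Lambda(A)$, and $q_\theta$ has no multiple root in $(0,1)$. Then $h_\gamma$ is continuous at $\theta$. It is differentiable there if the minimizing eigenvalue is unique and simple.*

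(c) *Parts (v) and (vi) of Theorem 2.2 hold for $\mathcal H$, with $2\pi$ in place of $\pi$. If $\gamma>1$, then $\mu(\mathcal H(\gamma))=2\pi$.*

*Proof.* Part (a) follows from the definition. In (b), the leading coefficient $(1-\gamma^2)^n$ and the values $q_\theta(0)$ and $q_\theta(1)$ are nonzero. Under a small change of $\theta$, the roots in $(0,1)$ stay there because they are simple, and the other roots stay outside $[0,1]$. Step 1 applies to the latter roots.

For (c), let $\psi(\theta)=\inf_{r>1}h(r,\theta)$. Then $\inf\psi=\mathcal K(A)^{-1}$, and $\psi\le1$ because $h\to1$ as $r\to\infty$. As an infimum of continuous functions, $\psi$ is upper semicontinuous. For lower semicontinuity it suffices, after passing to subsequences, to show that $\liminf h(r_k,\theta_k)\ge\psi(\theta)$ whenever $\theta_k\to\theta$ and $r_k\to r\in[1,\infty]$.

If $r>1$, this follows from $|h(r_k,\theta_k)-h(r_k,\theta)|\le\frac{r_k}{r_k-1}|\theta_k-\theta|$. If $r=1$, the Laurent expansion of the resolvent at $z_0=e^{\mathbf i\theta}$ gives

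$$\|(zI-A)^{-1}\|=(c+o(1))\,|z-z_0|^{-j}\qquad(z\to z_0)$$

for some $c>0$ and $j\ge0$. Since $|r_ke^{\mathbf i\theta_k}-z_0|\ge r_k-1=|r_ke^{\mathbf i\theta}-z_0|$, we get $h(r_k,\theta_k)\ge(1-o(1))h(r_k,\theta)$. Hence $\psi$ is continuous.

If $e^{\mathbf i\theta}\notin\Lambda(A)$, then $h(r,\theta)\to\infty$ as $r\downarrow1$. The argument for Lemma 2.1(c) therefore gives (2.7) for $\psi$ and $\mathcal H$ on $(-\pi,\pi)$, apart from at most $n$ angles. These do not affect the measures, so Step 2 applies. The last claim follows from $\psi\le1$. ∎

## 4 The proof for the distance to uncontrollability

Let $\gamma>0$ and $\theta\in(-\pi,\pi]$. Following [Mit21], let $f(r,\theta)=\sigma_{\min}([\,A-re^{\mathbf i\theta}I\ \ B\,])$ and

$$C=\begin{bmatrix}A&\gamma^{-1}BB^*-\gamma I\\ \gamma I&-A^*\end{bmatrix},\qquad D_\theta=\begin{bmatrix}-\mathbf ie^{\mathbf i\theta}I&0\\0&\mathbf ie^{-\mathbf i\theta}I\end{bmatrix}.$$

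Define $f_\gamma$ and $\mathcal F(\gamma)$ as in (2.2), using the pencil $(C,D_\theta)$.

**Theorem 4.1.** *Consider levels $\gamma>0$ with $\gamma^2\notin\Lambda(AA^*+BB^*)$. Parts (i)–(iv) of Theorem 2.2 hold for $f_\gamma$ and $(C,D_\theta)$, without the condition $\gamma\cos\theta\ne1$. Parts (v) and (vi) hold for $\mathcal F$, with $\tau(A,B)$ and $2\pi$ in place of $\mathcal K(A)^{-1}$ and $\pi$. If $\gamma>f(0,0)$, then $\mu(\mathcal F(\gamma))=2\pi$.*

*Proof.* By (2.4),

$$(-1)^n\det(C-\mathbf irD_\theta)=\det\big((A-re^{\mathbf i\theta}I)(A^*-re^{-\mathbf i\theta}I)+BB^*-\gamma^2I\big).$$

This is a monic real polynomial in $r$ with nonzero constant term, so Step 1 applies at every angle.

Let $\chi(\theta)=\inf_{r>0}f(r,\theta)$. Then $\chi\le f(0,0)$ and $\inf\chi=\tau(A,B)$. Since $f(r,\theta)\ge r-\|A\|$, the infimum defining $\chi$ can be restricted to $r\le R:=\|A\|+f(0,0)+1$, so $\chi$ is $R$-Lipschitz. As $f\to\infty$ along each ray, the argument for Lemma 2.1(c) gives (2.7) for $\chi$ and $\mathcal F$ on $(-\pi,\pi)$. Step 2 and the bound $\chi\le f(0,0)$ complete the proof. ∎

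## 5 Examples and exceptional angles

Nothing in this section is used in the proofs above. We show that the corrections are needed, and we settle the angles left out of Theorem 2.2.

### 5.1 Counterexamples to the original statements

Theorem 2.7 of [Mit21] asserts (iii) and (iv) without the condition $\gamma\cos\theta\ne1$, and it asserts (vi) as an unrestricted equivalence.

**Example 5.1.** For $A=-1$, the roots of $p_\theta$ are $-1\pm(\gamma^2-\tan^2\theta)^{1/2}$. If $\gamma>1$, then $g_\gamma$ jumps from $0$ to $\pi^2$ at $\theta=\arccos(1/\gamma)$, where the only nonzero root is the simple root $-2$. Thus the unrestricted forms of (iii) and (iv) fail. Since the one-sided limits differ, no convention about infinite eigenvalues restores continuity. Also $\mathcal G(\frac12)=\mathcal G(0)=\emptyset$, so the converse in (vi) fails.

Nonnormality does not prevent these failures. Take $A=\left[\begin{smallmatrix}-1&1\\0&-1\end{smallmatrix}\right]$ and $\gamma=2$. Then $p_{\pi/3}(s)=s^3(s+4)$, so $g_2(\frac\pi3)=\pi^2$ is attained by a unique simple eigenvalue. However, $g_2(\theta)=0$ for $|\theta|<\frac\pi3$, because $\varphi(\theta)\le\sec\theta<2$ there. Since $A+A^*$ is negative definite, $\varphi\ge1$, and again $\mathcal G(\gamma)=\emptyset$ for all $\gamma<1$.

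The unrestricted equivalence also fails for $\mathcal H$ and $\mathcal F$, since all large levels give measure $2\pi$. In discrete time, continuity can fail even when $\gamma<1$.

**Example 5.2.** For $A=\operatorname{diag}(\frac12,0)$ and $\gamma=\frac14$,

$$2^8q_\theta(r)=\big(15r^2-(16\cos\theta-2)r+3\big)(5r-1)(3r+1).$$

Define $\theta_0\in(0,\frac\pi2)$ by $16\cos\theta_0-2=6\sqrt5$. For $|\theta|\le\theta_0$, the roots of the quadratic factor lie in $[\frac13,\frac35]$ and are discarded. Hence $h_\gamma(\theta)=\pi^2$, attained only by the simple root $-\frac13$. As $\theta\downarrow\theta_0$, the two roots are nonreal and tend to $1/\sqrt5$, so $h_\gamma(\theta)\to0$. This contradicts parts iii and iv of [Mit21, Theorem 3.5].

### 5.2 The angles with $\gamma\cos\theta=1$

**Theorem 5.3.** *Let $A$ be nonsingular, let $\theta_0\in\mathcal D$ satisfy $\gamma\cos\theta_0=1$, and let $\omega$ be the largest eigenvalue of $W=\bar\zeta_{\theta_0}A+\zeta_{\theta_0}A^*$. If $\omega>0$, or if $\omega<0$ and $\gamma=1$, then $g_\gamma$ is constant near $\theta_0$. In every other case it is discontinuous at $\theta_0$.*

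*Proof.* We have $Q_{\theta_0}(s)=s(sAA^*-W)$. If $\omega>0$, this matrix has a negative eigenvalue for small $s>0$. Then $\varphi(\theta_0)<\gamma$, and $g_\gamma$ vanishes near $\theta_0$ by (2.7).

Now let $\omega\le0$. Each nonzero root of $p_{\theta_0}$ has the form $x^*Wx/x^*AA^*x$, so it is negative and $g_\gamma(\theta_0)=\pi^2$. If $\gamma>1$, then $\theta_0\ne0$ and $\varphi(\theta)\le\sec\theta<\gamma$ for $|\theta|<|\theta_0|$. Thus $g_\gamma$ vanishes on one side of $\theta_0$ and is discontinuous.

It remains to consider $\gamma=1$ and $\theta_0=0$. With $t=\tan\theta$ and the Hermitian matrix $V=\mathbf i(A^*-A)$,

$$Q_\theta(s)=s^2AA^*-s(W+tV)+t^2I.$$

Suppose $\omega<0$ and $t\ne0$ is small. Testing with a unit null vector shows that each root solves $as^2+bs+t^2=0$ for some $0<a\le\|A\|^2$ and $b\ge|\omega|/2$. All roots are therefore negative, and $g_1=\pi^2$ near $0$.

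Suppose $\omega=0$. Choose an orthonormal basis in which $W=\operatorname{diag}(0_k,W_1)$, with $k\ge1$ and $W_1$ nonsingular. We have $Q_\theta(tu)=t^2P(u)-tuW$, where $P(u)=u^2AA^*-uV+I$. Dividing the first $k$ rows by $t^2$ and the others by $t$ gives

$$t^{-n-k}p_\theta(tu)\longrightarrow\det(-uW_1)\det P_{11}(u)\qquad(t\to0)$$

coefficientwise, where $P_{11}$ is the leading $k\times k$ block of $P$. The polynomial $\det P_{11}$ has degree $2k$ and equals $1$ at $u=0$, so it has a root $u_0\ne0$. By Hurwitz's theorem, $p_\theta$ has a root $t(u_0+o(1))$. Choosing the sign of $t$ so that $\operatorname{Re}(tu_0)\ge0$, we obtain $\liminf_{\theta\to0}g_1(\theta)\le\pi^2/4<g_1(0)$. ∎

## 6 Concluding remarks

In all three settings, the measure of the zero set is squeezed between the two distribution functions of a continuous radial minimum, and the measure statements follow from this alone. The corrections leave intact the property on which the algorithms of [Mit21] depend: at an admissible level above the global infimum, the certificate vanishes on a set of positive measure. For continuous-time Kreiss constants, the certificate is continuous at every level $\gamma<1$. In discrete time, an interpolation routine must allow for jumps even at such levels.
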